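# A lower bound for ranking in the two phase method on random multi-objective assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two phase method for the multi-objective assignment problem finds nonsupported nondominated points by ranking assignments according to weighted sums of the objectives. It is usually tested on $n\times n$ instances with costs drawn independently and uniformly from $\{0,\dots,r\}$. We prove a superpolynomial lower bound for these instances.

Fix the number $p\ge2$ of objectives and let $r=\lfloor n^\alpha\rfloor$ with $1/p<\alpha<1/2+1/p$. For every fixed $\beta<(1+2/p-2\alpha)/3$, with probability tending to one, some nondominated point is preceded by at least $\exp(n^\beta)$ assignments in the ranking for every nonzero nonnegative weight vector. Hence no choice of weights or stopping bounds makes a method based on ranking alone polynomial in this range, although the instances can be solved in randomized polynomial time.

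*Keywords:* Multi-objective combinatorial optimization; Two phase method; Assignment problem; Ranking; Average-case lower bound

## 1. Introduction

The two phase method of Ulungu and Teghem [1] first computes supported efficient solutions and then searches for the remaining ones. For the assignment problem this search is usually done by ranking [2,3]. A weight vector is chosen, and the assignments are listed in order of weighted cost, for example by Murty's algorithm [4], until a bound shows that the list can be abandoned.

Przybylski, Gandibleux and Ehrgott [5] extended the method to more than two objectives. They take the weights from facets of the convex hull of the feasible points and give three stopping bounds. On three-objective instances with $n\le50$ and costs uniform in $\{0,\dots,20\}$, their algorithm was faster than three general methods by orders of magnitude. Klamroth, Lacour and Vanderpooten [6] give a sharper stopping rule for integer costs. It is natural to ask how much more can be gained on random instances by better weights and better bounds.

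Existing results do not answer this question. Hardness results for enumerating nondominated points, such as those in [7], concern constructed instances. Smoothed analysis bounds the number of efficient solutions for continuously distributed costs [8], but not the number of solutions that a ranking has to list. Lower bounds for whole classes of exact algorithms on random instances are known for the single-objective knapsack problem [9] and the Euclidean travelling salesman problem [10], which are NP-hard. Near-optimal random assignments have been studied rigorously in [11,12] and heuristically in [13], with continuous costs and a single objective. We know of no superpolynomial lower bound for the two phase method on uniformly random instances.

In this paper we prove such a bound for cost ranges $r$ between about $n^{1/p}$ and $n^{1/2+1/p}$. It holds for all weights simultaneously. It also bounds the work needed to *find* one nondominated point, so it applies even to a method that is told when to stop.

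We consider the assignment problem with $p\ge2$ objectives,

$$\min\Big\{z(x)=\sum_{i=1}^n\sum_{j=1}^n c_{ij}x_{ij}\;:\;x\in X\Big\},\tag{$p$AP}$$

where $X$ is the set of $n\times n$ permutation matrices, called assignments, and $c_{ij}\in\{0,\dots,r\}^p$. In a *random instance* all $pn^2$ cost coefficients are independent and uniformly distributed.

Let $Y=z(X)$. A point $y\in Y$ is *nondominated* if no other point of $Y$ is componentwise at most $y$. The set of these points is $Y_N$, and their preimages are the *efficient* solutions. An efficient solution is *supported* if it minimizes a weighted sum of the objectives with positive weights. We write $\mathbb R^p_\geq$ for the set of nonzero nonnegative vectors and $e^l$ for the $l$th unit vector.

The paper is organized as follows. Section 2 defines ranking methods and states the lower bound. Section 3 studies near ties in one row of a weighted sum problem, and Section 4 deduces that there are many near-optimal assignments. Section 5 locates their images in objective space. Section 6 completes the proof and gives its consequences.

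## 2. Ranking: from constructed to random instances

**Definition 1.** A *ranking method* chooses weight vectors $\mu\in\mathbb R^p_\geq$ by an arbitrary rule. For each of them it generates an initial segment of a list of $X$ in nondecreasing order of $\mu^Tz(x)$, with ties broken arbitrarily. Every point that it reports must be the image of a generated assignment.

The method may inspect the costs, adapt its weights and interleave its lists. The algorithm of [5] is a ranking method. Its Phase 1 generates optimal solutions of weighted sum problems, its subproblems with fewer objectives use weights with zero components, and its Phase 2 ranks.

**Definition 2.** The *rank* of $y\in Y$ is

$$\operatorname{rank}(y)=\min_{\mu\in\mathbb R^p_\geq}\big|\{x\in X:\mu^Tz(x)<\mu^Ty\}\big|.$$

This is a one-sided form of Tukey's halfspace depth [14]. A ranking method that reports $y$ generates more than $\operatorname{rank}(y)$ assignments. Instances with a point of large rank are easy to construct.

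**Example 1.** Let $p=2$. Let the first row contain the cost vectors $(0,3)$, $(2,2)$, $(3,0)$, followed by copies of $(3,3)$, and let all other rows be zero. The point $(2,2)$ is nondominated. For every $\mu\in\mathbb R^2_\geq$, one of $(0,3)$ and $(3,0)$ has smaller weighted cost. Thus $\operatorname{rank}((2,2))\ge(n-1)!$.

The example depends on a large block of identical entries. The following theorem shows that points of large rank also occur in random instances. Put

$$s=\frac{r+1}{n^{1/p}},\qquad t=\Big(\frac n{s^2}\Big)^{1/3}.$$

**Theorem 1.** *Let $p\ge2$ and $0<\varepsilon<1$. Let $\lambda\in\mathbb Z^p$ have all components at least $4$ and greatest common divisor $1$. There are constants $\gamma,\Gamma>0$, depending only on $p$, $\lambda$ and $\varepsilon$, with the following property. If $n\ge2$,*

$$s\ge\Gamma\quad\text{and}\quad t\ge\Gamma\ln^2n,\tag{1}$$

*then with probability at least $1-\varepsilon$ a random instance has a point $y\in Y_N$ with*

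$$\operatorname{rank}(y)\ge\exp(\gamma t)\qquad\text{and}\qquad\lambda^Ty\le\min_{x\in X}\lambda^Tz(x)+3.$$

Up to constant factors, (1) says that $n^{1/p}\le r\le n^{1/2+1/p}/\ln^3n$. For three objectives the lower bound is $\exp\big(\gamma n^{5/9}/(r+1)^{2/3}\big)$. One may take $\lambda=(4,\dots,4,5)$. More generally, the permitted vectors $\lambda$ approximate every positive direction.

The proof has three steps.

1. For the weight $\lambda$, there are many optimal assignments.
2. There are also many assignments whose value exceeds the optimum by one, two or three. These are still efficient.
3. The image of one of them is surrounded, within its level set of $\lambda$, by points that each have many preimages.

The first step obstructs the weight $\lambda$, and the third obstructs all other weights.

From now on $p$ and $\lambda$ are fixed, $\Lambda=\sum_l\lambda_l$, and constants depend only on $p$, $\lambda$ and $\varepsilon$. We assume (1) with $\Gamma$ large enough for each step. Then $n$, $s$, $r/s$ and $t/\ln^2n$ exceed any prescribed constant. Moreover $s\le\sqrt n$, so that $r+1\le n$ and

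$$|Y|\le(nr+1)^p\le n^{2p}.\tag{2}$$

## 3. The weighted sum problem

Let $w_{ij}=\lambda^Tc_{ij}$. We call $w(x)=\sum_{i,j}w_{ij}x_{ij}$ the *weight* of $x$ and put $h=\min_{x\in X}w(x)$. By Birkhoff's theorem every doubly stochastic matrix has weight at least $h$. An assignment of weight $h$ is called *optimal*. Let

$$F_k=\{u\in\{0,\dots,r\}^p:\lambda^Tu=k\},$$

so that $\mathbb P(w_{ij}=k)=|F_k|/(s^pn)$.

**Lemma 1.**

(i) *$|F_k|\le(k+1)^{p-1}$ for all $k\ge0$.*

(ii) *$|F_k|\ge(k/\Lambda^2)^{p-1}$ for $\Lambda^2\le k\le\Lambda r/2$.*

(iii) *For every $\delta>0$ there is an integer $k_1=k_1(p,\lambda,\delta)$ with the following property. If $k_1\le k\le\Lambda r-k_1$, and $v\in\mathbb Z^p$ satisfies $\lambda^Tv=0$ and $\|v\|_\infty\le\Lambda$, then at most $\delta|F_k|$ points $u\in F_k$ have $u+v\notin F_k$.*

**Proof.** (i) Every component is at most $k$, and any $p-1$ components determine the last one.

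(ii) Let $m=k/\Lambda$. Since $\lambda$ has greatest common divisor $1$, there are integers $\rho_2,\dots,\rho_p$ with $\sum_{l\ge2}\lambda_l\rho_l\equiv k\pmod{\lambda_1}$. For each $l\ge2$ choose $u_l\equiv\rho_l\pmod{\lambda_1}$ with $|u_l-m|\le m\lambda_1/\Lambda$. There are at least $\lfloor2m/\Lambda\rfloor\ge k/\Lambda^2$ choices for each $l$. The equation $\lambda^Tu=k$ then gives an integer $u_1$ with $|u_1-m|\le m$. All components lie in $[0,2m]\subset[0,r]$.

(iii) By the symmetry $u\mapsto(r,\dots,r)-u$ we may assume that $k\le\Lambda r/2$. If $u+v\notin F_k$, then some component of $u$ is smaller than $\Lambda$ or larger than $r-\Lambda$. There are at most $2p\Lambda(k+1)^{p-2}$ such points in $F_k$. Now compare with (ii). □

Counting the cost vectors in a cube gives, for real $k\ge0$ and $q\in[0,1]$,

$$\mathbb P(w_{ij}\le k)\le\frac{(k+1)^p}{s^pn},\qquad\mathbb P\big(w_{ij}\le\Lambda(r+1)q^{1/p}\big)\ge q.\tag{3}$$

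By the second inequality we can couple $w_{ij}\le\Lambda(r+1)U_{ij}^{1/p}$, where the $U_{ij}$ are independent and uniform on $[0,1]$. Karp [15] proved that the minimum cost of an assignment for $(U_{ij})$ has expectation at most $2$. Concavity therefore gives

$$\mathbb Eh\le\Lambda(r+1)\,n\,(2/n)^{1/p}\le2\Lambda sn.\tag{4}$$

Now fix a row $i$. Let $\pi_j$ be the minimum weight of an assignment of the other rows to the columns other than $j$, and let $a_j=w_{ij}+\pi_j$. Then $h=\min_ja_j$, and the numbers $\pi_j$ are independent of row $i$. Removing one element in this way is the idea behind the cavity method [16] and the isolation lemma [17]. Here we use it to produce ties.

**Definition 3.** A *colouring for row $i$* gives some of the columns a colour from $\{1,\dots,T\}$, in a way that depends only on the other rows. Let $(g_0,g_1,g_2)$ be $(0,0,0)$ or $(0,1,2)$. Row $i$ is *$(g_0,g_1,g_2)$-split* if there are distinct columns $j_0,j_1,j_2$ of the same colour such that

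$$a_{j_l}=h+g_l\quad(l=0,1,2),\qquad a_j>h+3\quad\text{for all other }j.$$

Choose an optimal assignment uniformly at random, and let $\sigma(i)$ be the column to which it assigns row $i$.

**Lemma 2.** *There is a constant $\kappa>0$ with the following property. Suppose that a colouring for row $i$ has $1\le T\le t$ colours and that $\sigma(i)$ is coloured with probability at least $\varepsilon$. Then, for either choice of $(g_0,g_1,g_2)$, row $i$ is split with probability at least $\kappa/(sT)^2$.*

**Proof.** Let $\theta=\varepsilon/10$. We first describe six events, each of probability at most $\theta$.

(a) *$w_{i\sigma(i)}>Bs$, where $B=2\Lambda/\theta$.* By symmetry $\mathbb Ew_{i\sigma(i)}=\mathbb Eh/n$, so (4) and Markov's inequality apply.

(b) *$w_{i\sigma(i)}<bs$, where $(2b)^p=\theta$.* By (3), the probability that any entry of row $i$ is smaller than $bs$ is at most $(2b)^p$.

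Lemma 1 gives constants $\beta_1,\beta_2>0$ such that, for integers $k$,

$$\mathbb P(w_{ij}=k)\ge\frac{\beta_1}{sn}\ \ (bs\le k\le Bs+2),\qquad\mathbb P(w_{ij}=k)\le\frac{\beta_2}{sn}\ \ (k\le Bs).\tag{5}$$

Order the columns by $\pi_j$, breaking ties by index. For a small constant $\eta>0$, call the first $\lceil\eta n\rceil$ columns *low*, the last $\lceil\eta n\rceil$ columns *high*, and the others *central*.

(c) *Some low or high column $j$ has $w_{ij}\le Bs$.* By (3) the probability is at most $2\lceil\eta n\rceil(2B)^p/n$. We choose $\eta$ so that this is at most $\theta$.

(d) *The values $\pi_j$ of the central columns do not lie in an interval of length $Ds$, where $(D/\Lambda)^p=2/\eta^2$.*

To bound this event, let $j^*$ be a low column and let $\tau$ be an assignment of the other rows that attains $\pi_{j^*}$. Whenever $\tau$ assigns row $k$ to column $j$, draw arcs from $j$ to all other columns $j'$, with lengths $w_{kj'}-w_{kj}$. There is no negative cycle, since $\tau$ has minimum weight. An assignment that omits column $j$ differs from $\tau$ by a path from $j$ to $j^*$ and some cycles. Hence $\pi_j-\pi_{j^*}$ is the distance from $j$ to $j^*$, and the triangle inequality yields

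$$\pi_j\le\pi_{j'}+w_{kj'}\quad\text{if }\tau\text{ assigns }k\text{ to }j.$$

By (3), $\mathbb P(w_{kj'}\le Ds)\ge2/(\eta^2n)$. Except with probability $4^n\exp(-2n)\le\theta$, every $\lceil\eta n\rceil\times\lceil\eta n\rceil$ submatrix of $(w_{ij})$ therefore has an entry at most $Ds$. Apply this to the rows assigned to high columns and to the low columns. We obtain a high $j$ and a low $j'$ with $\pi_j\le\pi_{j'}+Ds$, and all central values lie between these two.

Let $u^*$ be the largest integer with $\mathbb P(h\ge u^*\mid\text{other rows})\ge\theta$.

(e) *$h>u^*$.* The probability is less than $\theta$ by the definition of $u^*$.

(f) *Some column $j$ has $w_{ij}\le Bs$ and $u^*-3\le a_j\le u^*$.* By (5) the probability is at most $4\beta_2/s\le\theta$.

Call a pair $(j,u)$, with $u$ an integer, *admissible* if (d) does not occur, $j$ is coloured and central, $bs\le u-\pi_j\le Bs$, and $u\le u^*-4$. This depends only on the other rows. The pair $(\sigma(i),h)$ is admissible with probability at least $\varepsilon-6\theta=4\theta$. Let $A$ be the number of admissible pairs. By (5) and a union bound,

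$$\mathbb EA\ge4\theta sn/\beta_2.$$

Group the admissible pairs by the value $u$ and the colour of $j$. There are at most $L=\lceil(B+D)s+1\rceil T$ groups, and $\mathbb EA\ge4L$ because $T\le n^{1/3}$. A group of size $a$ contains at least $(a-2)_+^3/6$ triples. By convexity, the expected number of triples within groups is at least

$$\frac L6\Big(\frac{\mathbb EA}L-2\Big)^3\ge\frac{(\mathbb EA)^3}{48L^2}.$$

Condition on the other rows and consider such a triple, with value $u$ and columns $j_0<j_1<j_2$. The event that $a_{j_l}=u+g_l$ for $l=0,1,2$ and $a_j\ge u+4$ for all other $j$ has probability at least $\theta\,(\beta_1/(sn))^3$. This follows from independence within row $i$, from (5), and from $u+4\le u^*$. The events of different triples are disjoint, and each makes row $i$ split. The probability of a split is thus at least

$$\frac{\theta}{48L^2}\Big(\frac{4\theta\beta_1}{\beta_2}\Big)^3\ge\frac\kappa{(sT)^2}.\qquad\square$$

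## 4. The number of near-optimal assignments

Many rows with two tied columns may all belong to a single alternating cycle. Rows with three tied columns behave differently, as the next lemma shows. Voorhoeve [18] proved that cubic bipartite graphs have exponentially many perfect matchings. We need a version that counts restrictions to a prescribed set of rows. The proof projects a Gaussian point onto a polytope, as in Rothvoss [19].

**Lemma 3.** *Let $\bar x$ be a doubly stochastic matrix. Let $S$ be a set of $m$ rows, each having exactly three positive entries, all at least $1/5$. Let $N$ be the number of distinct restrictions to $S$ of assignments whose support lies in that of $\bar x$. Then $m\le1100\ln N$.*

**Proof.** Assume $m\ge1$, and let $J$ be the set of the $3m$ positive positions in the rows of $S$. Let $Q\subset\mathbb R^J$ be the projection of the polytope of doubly stochastic matrices with support in that of $\bar x$. Then $Q$ is the convex hull of $N$ vectors of norm $\sqrt m$.

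We claim that if $q\in Q$ has $k$ zero components, then the smallest face of $Q$ containing $q$ has dimension at least $m-k$. Lift $q$ to a matrix $x$. Let $G$ be the bipartite support graph of $x$, and let $J'$ be the set of its $3m-k$ edges in $J$. We can move $x$ slightly, in both directions, along any matrix that is supported on $G$ and has zero row and column sums. The projection of this linear space onto $J'$ has dimension

$$|J'|+\operatorname{comp}(G)-\operatorname{comp}(G-J'),$$

where $\operatorname{comp}$ counts connected components.

A component of $G-J'$ that contains no endpoint of $J'$ is a component of $G$. The rows of $S$ form $m$ isolated vertices. In every remaining component, the number of columns minus the number of rows equals the sum of $x$ over the edges of $J'$ that end there. These sums are positive integers with total $m$, so there are at most $m$ such components. The dimension is therefore at least $3m-k-2m$, which proves the claim.

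Let $q^0$ be the projection of $\bar x$, let $g$ be a standard Gaussian vector in $\mathbb R^J$, and let $q(g)$ be the point of $Q$ nearest to $q^0+g/15$. If $q(g)$ has $k(g)$ zero components, then

$$k(g)/25\le\|q(g)-q^0\|^2\le\|g\|^2/225,$$

so $\mathbb Ek(g)\le m/3$.

The nearest point map of a polytope is Lipschitz. At almost every point, its derivative is the orthogonal projection onto the direction space of the smallest face containing the image (see, e.g., [20]). Gaussian integration by parts and the claim give

$$\mathbb E\,g^Tq(g)=\mathbb E\operatorname{div}q(g)\ge\frac{m-m/3}{15}=\frac{2m}{45}.$$

On the other hand, $g^Tq(g)$ is at most the maximum of $N$ centred Gaussian variables of variance $m$. This maximum has expectation at most $\sqrt{2m\ln N}$. Hence $\ln N\ge2m/2025\ge m/1100$. □

Let $Z^\ell$ be the number of assignments of weight $h+\ell$. For a given row $i$, let $Z_j^\ell$ be the number of assignments of the other rows to the columns other than $j$ that have weight $\pi_j+\ell$.

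**Proposition 1.** *There is a constant $\gamma_1>0$ such that $Z^0\ge\exp(\gamma_1t)$ with probability at least $1-\varepsilon$.*

**Proof.** Take $\kappa$ from Lemma 2, choose $\zeta\in(0,1)$ with $2200\zeta^3<\kappa$, and let $T=\lfloor\zeta t\rfloor$. It suffices to show that $\mathbb P(Z^0<2^T)\le\varepsilon$. Suppose the contrary.

For each row $i$, give column $j$ the colour $1+\lfloor\log_2Z^0_j\rfloor$ if $Z_j^0<2^T$. Since $Z^0_{\sigma(i)}\le Z^0$, Lemma 2 applies. The number $m$ of $(0,0,0)$-split rows thus satisfies

$$\mathbb Em\ge\kappa n/(sT)^2=\kappa t^3/T^2.$$

Consider an instance with $m\ge1$. Any split row gives $Z^0=Z^0_{j_0}+Z^0_{j_1}+Z^0_{j_2}<3\cdot2^T$. Let $\bar x$ be the average of all optimal assignments. In a split row its positive entries are the three numbers $Z^0_{j_l}/Z^0$. Their ratios are at most $2$, so each is at least $1/5$.

Every assignment with support in that of $\bar x$ is optimal, because $\bar x$ is a convex combination of it, with positive coefficient, and a doubly stochastic matrix. Lemma 3 now gives $m\le1100\ln(3\cdot2^T)\le2200T$. Taking expectations, $\kappa t^3\le2200T^3\le2200\zeta^3t^3$, a contradiction. □

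**Proposition 2.** *There is a constant $\gamma_2>0$ such that $\max\{Z^1,Z^2,Z^3\}\ge\exp(\gamma_2t)$ with probability at least $1-\varepsilon$.*

**Proof.** Write $Z^+=Z^1+Z^2+Z^3$ and $Z_j^+=Z_j^1+Z_j^2+Z_j^3$. Take $\gamma_1\le1$ from Proposition 1 applied with $\varepsilon/4$, and let $K=\exp(\gamma_1t/2)$. Then $Z^0>3n^3K$ with probability at least $1-\varepsilon/4$. It suffices to show that $\mathbb P(Z^+<K)\le\varepsilon$. Suppose the contrary.

For each row $i$ we use one colour, and give it to column $j$ if

$$Z_j^0>3nK\quad\text{and}\quad Z_j^+<K.$$

Given the costs, $\sigma(i)$ equals a column $j$ with $a_j=h$ with probability $Z_j^0/Z^0$. Hence $\mathbb P(Z^0_{\sigma(i)}<Z^0/n^2)\le1/n$. Also $Z^+_{\sigma(i)}\le Z^+$. So $\sigma(i)$ is coloured with probability at least $\varepsilon-\varepsilon/4-1/n\ge\varepsilon/2$. By Lemma 2 with $\varepsilon/2$ and $T=1$, the number $m$ of $(0,1,2)$-split rows satisfies $\mathbb Em\ge\kappa t^3$.

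Consider an instance with $m\ge1$. An assignment $x$ with $w(x)\le h+3$ assigns each split row to one of the three columns $j_0,j_1,j_2$ of that row. Call $x$ *regular* if $w(x)=h+l$ for some $l\in\{0,1,2\}$ and $x$ assigns every split row to its column $j_l$.

If $x$ is not regular, then for some split row it uses a column $j_l$, and the rest of $x$ has weight $\pi_{j_l}+1$, $\pi_{j_l}+2$ or $\pi_{j_l}+3$. Since $Z^+_{j_l}<K$, fewer than $3nK$ assignments of weight at most $h+3$ are not regular.

For each $l\in\{0,1,2\}$, any split row shows that $Z^l\ge Z^0_{j_l}>3nK$. Hence there is a regular assignment $x^l$ of weight $h+l$. Let $\bar x=(x^0+x^1+x^2)/3$. Every split row of $\bar x$ has three entries equal to $1/3$.

Let $x$ be an assignment with support in that of $\bar x$. Then $x^0+x^1+x^2-x$ is twice a doubly stochastic matrix, and so

$$w(x)\le(3h+3)-2h=h+3.$$

Regular assignments have only three different restrictions to the split rows. Lemma 3 therefore gives $m\le1100\ln(3+3nK)\le2200t$. This contradicts $\mathbb Em\ge\kappa t^3$, because $t$ is large. □

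## 5. The images of the assignments in objective space

Propositions 1 and 2 concern a single weight vector. A different weight might still reach the desired points early, if they all lie near the boundary of their convex hull. We exclude this by using the randomness that remains in the cost vectors when the matrix $W=(w_{ij})$ is known. Let

$$V=\{\pm(\lambda_le^1-\lambda_1e^l):l=2,\dots,p\}.$$

This set spans the hyperplane orthogonal to $\lambda$.

**Proposition 3.** *There is a constant $\Gamma_1$ with the following property. Let $\mathcal F\subset X$ be determined by $W$. With probability at least $1-\varepsilon$, either $|\mathcal F|<\exp(\Gamma_1\ln^2n)$, or there is a point $y$ such that each of the points $y+v$, $v\in V\cup\{0\}$, is the image of at least $|\mathcal F|/n^{2p+1}$ members of $\mathcal F$.*

**Proof.** Let $\delta=\varepsilon/(32p)$ and $d=\lceil4p\delta^{-2}\ln n\rceil$. Choose $\Gamma_1$ so that $\exp(\Gamma_1\ln^2n)\ge2n^{2d}$, and take $k_1$ from Lemma 1(iii). We first divide most of $\mathcal F$ into cubes. We then show that the image of each cube is almost invariant under translation by the vectors of $V$.

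Call a position $(i,j)$ *poor* if $w_{ij}<k_1$ or $w_{ij}>\Lambda r-k_1$, and *rich* otherwise. By (3) and symmetry, positions are poor independently with probability at most $\rho/n$, where $\rho=2k_1^p/s^p$. The expected number of cycles in the bipartite graph of poor positions is at most $\sum_{l\ge2}\rho^{2l}\le\varepsilon/2$.

Fix $W$ such that this graph has no cycle and $|\mathcal F|\ge2n^{2d}$. Then any two distinct assignments differ in a rich position. Given $W$, the vectors $c_{ij}$ are independent and uniform on the sets $F_{w_{ij}}$. All expectations below are conditional on $W$.

A *cube* is a set of $2^d$ assignments that realize all $2^d$ zero-one patterns on some set $I$ of $d$ rich positions. The Sauer–Shelah lemma [21] states that more than $\sum_{l<d}\binom Ml$ distinct zero-one vectors of length $M$ realize all patterns on some $d$ positions. Thus every set of more than $n^{2d}$ assignments contains a cube. By removing cubes repeatedly, we obtain a disjoint union of cubes $\mathcal F'\subset\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/2$. The cubes are chosen as a function of $W$.

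Fix one cube, with position set $I$, and let $x$ be uniform on it. For a cost array $c$, let $P$ be the distribution of $z(x)$. For $f\in I$, let $P_f^0$ and $P_f^1$ be its distributions given $x_f=0$ and $x_f=1$. Write $\|\cdot\|$ for total variation distance, and put $\Delta_f(c)=\|P_f^0-P_f^1\|$.

By Pinsker's inequality, the mutual information of $x_f$ and $z(x)$ is at least $\Delta_f(c)^2/2$. The bits $x_f$, $f\in I$, are independent. Their mutual informations with $z(x)$ therefore add up to at most the entropy of $z(x)$, which is at most $2p\ln n$ by (2). So for every cost array with entries in $\{0,\dots,r\}^p$,

$$\frac1d\sum_{f\in I}\Delta_f(c)\le\sqrt{\frac{4p\ln n}d}\le\delta.\tag{6}$$

Let $v\in V$, and write $P+v$ for the translate of $P$ by $v$. Let $c^f$ be obtained from $c$ by adding $v$ to the cost vector in position $f$. This change leaves $P_f^0$ fixed and replaces $P_f^1$ by $P_f^1+v$. Hence

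$$\|P_f^1-(P_f^1+v)\|\le\Delta_f(c)+\Delta_f(c^f).$$

Since $\|P-P_f^1\|=\Delta_f(c)/2$, it follows that

$$\|P-(P+v)\|\le2\Delta_f(c)+\Delta_f(c^f).$$

Position $f$ is rich and $0\le\Delta_f\le1$, so Lemma 1(iii) gives $\mathbb E\Delta_f(c^f)\le\mathbb E\Delta_f(c)+\delta$. Averaging over $f\in I$ and using (6), we obtain

$$\mathbb E\|P-(P+v)\|\le4\delta.$$

Now let $\bar P$ be the distribution of $z(x)$ for $x$ uniform on $\mathcal F'$. It is the average of the distributions of the cubes, so the same estimate holds for $\bar P$. As $|V|<2p$, Markov's inequality shows that, with probability at least $1-16p\delta=1-\varepsilon/2$,

$$\sum_{v\in V}\|\bar P-(\bar P+v)\|\le\frac12.\tag{7}$$

Assume (7), and call a point *light* if its probability under $\bar P$ is less than $2/n^{2p+1}$. By (2), the light points have total probability at most $2/n$. If $y$ is drawn from $\bar P$, then $y+v$ is light with probability at most $2/n+\|\bar P-(\bar P+v)\|$. The sum of these bounds over $v\in V\cup\{0\}$ is at most $4p/n+1/2<1$.

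Hence there is a point $y$ for which none of the points $y+v$ is light. Each of them has at least $2|\mathcal F'|/n^{2p+1}\ge|\mathcal F|/n^{2p+1}$ preimages in $\mathcal F$. □

## 6. The lower bound and its consequences

**Proof of Theorem 1.** Let $\ell\in\{1,2,3\}$ be the smallest index that maximizes $Z^\ell$, and let $\mathcal F$ be the set of assignments of weight $h+\ell$. This set is determined by $W$. Apply Propositions 1–3, each with $\varepsilon/3$. With probability at least $1-\varepsilon$ we have $Z^0\ge\exp(\gamma_1t)$ and

$$|\mathcal F|\ge\exp(\gamma_2t)\ge\exp(\Gamma_1\ln^2n),$$

and there is a point $y$ as in Proposition 3. In particular $y\in Y$ and $\lambda^Ty=h+\ell\le h+3$.

A feasible point dominating $y$ would have weighted value at most $h+3-\min_l\lambda_l<h$. There is no such point, so $y\in Y_N$.

Let $\mu\in\mathbb R^p_\geq$. If $\mu$ is a multiple of $\lambda$, then all $Z^0$ optimal assignments satisfy $\mu^Tz(x)<\mu^Ty$. Otherwise there is $v\in V$ with $\mu^Tv<0$, and all preimages of $y+v$ satisfy this inequality. Therefore

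$$\operatorname{rank}(y)\ge\min\big\{\exp(\gamma_1t),\ \exp(\gamma_2t)/n^{2p+1}\big\}\ge\exp(\gamma t),$$

with $\gamma=\min\{\gamma_1,\gamma_2/2\}$. □

**Corollary 1.** *Fix $p\ge2$, $1/p<\alpha<1/2+1/p$ and $\beta<(1+2/p-2\alpha)/3$, and let $r=\lfloor n^\alpha\rfloor$. With probability tending to one as $n\to\infty$, a random instance has the following properties.*

(i) *Some nondominated point has rank at least $\exp(n^\beta)$. Every ranking method that reports all of $Y_N$ generates at least this many assignments.*

(ii) *There are at least $\exp(n^\beta)$ supported and at least $\exp(n^\beta)$ nonsupported efficient solutions.*

**Proof.** Here $s\to\infty$, and $t$ has order $n^{(1+2/p-2\alpha)/3}$. For every fixed $\varepsilon$, condition (1) and the inequality $\gamma t\ge n^\beta$ hold for large $n$. Theorem 1 gives (i). For (ii), take the optimal assignments and the preimages of the point $y$ in the proof above. The latter are nonsupported because $\operatorname{rank}(y)>0$. □

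By (ii), any algorithm that lists all efficient solutions, or all supported ones as Phase 1 of [5] does, needs superpolynomial time on these instances. By (i), a ranking method cannot escape by asking for only one solution per nondominated point.

That smaller task is itself tractable. The scalar costs $\sum_l(nr+1)^{l-1}(c_{ij})_l$ are polynomially bounded, and the total scalar cost of an assignment determines $z(x)$. A perfect matching of a prescribed polynomially bounded weight can be found in randomized polynomial time [17]. Trying every value yields $Y_N$, with one solution per point. This use of exact matching in multi-objective optimization goes back to [22].

The lower limit on $r$ in Theorem 1 is best possible up to a factor $O((\ln n)^{1/p})$. If $(r+1)^p\le n/(2\ln n)$, then each cost vector is zero with probability at least $2\ln n/n$. By the theorem of Erdős and Rényi [23], the zero positions then contain a perfect matching with probability tending to one. In that case $Y_N=\{0\}$, and this point has rank zero.

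## 7. Conclusion

We have shown that, for a fixed number of objectives and uniform costs of range $n^\alpha$ with $1/p<\alpha<1/2+1/p$, ranking alone needs superpolynomial time with high probability. This limits every refinement of the choice of weights, the description of the search area and the stopping bounds of [5]. The bound becomes stronger as the cost range decreases within this interval. It is asymptotic and requires $r$ to grow with $n$, so it does not conflict with the experiments of [5].

The obstruction comes from equivalent solutions: there are only polynomially many feasible points, but those ahead of the desired point have very many preimages. A polynomial method must skip these preimages. The theorem does not cover methods that fix variables or constrain the objectives. For instance, the $\ell$th smallest value of an assignment can be reached by fixing at most $\ell-1$ variables [24]. We have not proved a matching upper bound on the rank, and we make no claim about larger cost ranges.
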